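\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Bin}{Bin}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}
\title{Deadline-Independent Minimax Regret for Dynamic Coding in Multi-Channel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a transmitter that must deliver bursts of packets within $T$ time-slots by erasure coding over costly on-off channels with an unknown mean. Cayci and Eryilmaz showed that the regret is logarithmic when the channels are too poor to be used and bounded otherwise, with bounds that grow polynomially in the deadline and the burst size. We propose a policy, PB-Deadline, which codes for a pessimistic channel estimate and compensates by overpricing the packets. None of its regret bounds contains a factor that grows with the deadline. With $a$ packets in each of $N$ frames and no limit on the block-length, its regret is $O(a+\sqrt{aN})$ for every channel mean, cost and deadline, with an absolute constant and no logarithmic factor. We prove that this is the minimax regret for the worst deadline. For large bursts and $N\ge a$, it is also the exact order for each fixed deadline and for all long deadlines. The same policy attains the optimal coefficient of $\log N$ below the critical point. At every other mean its regret is bounded, and the bound is inverse-linear, rather than inverse-quadratic, in the gap.
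\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{eal-time} wireless applications produce data in large bursts that lose their value after a short time. On intermittent links, such as millimeter-wave channels, a single transmission is often not reliable enough for this traffic. Coding across parallel channels restores reliability, but every activated channel consumes power. The transmitter must therefore choose its code according to the backlog, the remaining time and the quality of the channels. When that quality is unknown, it has to be learned from acknowledgments.

Cayci and Eryilmaz \cite{CE} formulated this problem and proposed UCB-Deadline, which applies the optimal coding policy for an upper confidence bound on the channel mean $\mu^*$. Their main theorem distinguishes two cases, separated by a critical point $\zeta$. Suppose that $a$ packets arrive in each of $N$ frames, the deadline is $T$ time-slots, and the cost parameters are fixed. For $\mu^*<\zeta$, their regret bound is of order $Ta(\zeta-\mu^*)^{-2}\log N+T^3a^2$. For $\mu^*\ge\zeta$, it is independent of $N$ and at least of order $Ta\,\delta^{-2}+T^3a^2$, where $\delta$ measures the distance to a change in the optimal policy. These bounds leave open whether long deadlines make learning harder, how the regret scales with the burst size, and what happens when the gap is small.

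In this paper, we address these questions with a single policy that does not know $N$. Up to absolute constants, its regret with unlimited block-length is at most
\[
a+\sqrt{aN}\ \ \text{always},\qquad
a+\frac{\log(e+aN\Delta^2)}{\Delta}\ \ \text{if }\Delta=1-\frac{\mu^*}{\zeta}>0,\qquad
\Big(a+\frac1\delta\Big)\log\frac{2a}{\mu^*}\ \ \text{if }\mu^*\ge\zeta .
\]
With finitely many channels, the additive $a$ in the first two bounds becomes $a\log (2a)$. We prove a lower bound corresponding to each of the three expressions, and the policy also has the optimal coefficient of $\log N$. The main new ingredient is an exchange property of the optimal coding policy: a small loss in channel quality is always compensated by a proportional increase in the value of a packet, at a rate that does not depend on the size of the system. This allows the transmitter to be optimistic about revenue while coding conservatively.

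Optimal coefficients of $\log N$ go back to Lai and Robbins \cite{LR}, and to Graves and Lai \cite{GL} for controlled Markov chains. Bounded regret in structured bandits is studied in \cite{LM,JZ}. These works do not determine the dependence on $a$ and $T$: the first two are asymptotic, and the others treat generic families of arms, whereas an arm here is an entire coding policy. In reinforcement learning, there are regret bounds with little or no dependence on the episode length \cite{WZLS,ZZFD}. They are stated for revenues in $[0,1]$, and after rescaling to $a$ packets their worst-case form is no better than $a\sqrt N$. The closest work on coding is by Balasundaram and Jagannathan \cite{BJ}, who learn an erasure channel with a rate back-off and obtain square-root regret under a step-function approximation of the decoding error. We also use a back-off, but work with exact error probabilities, channel costs and retransmissions under a deadline.

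\section{Dynamic Coding and Learning Problem}
We use the model of \cite{CE}, in which time is divided into frames of $T\ge1$ time-slots.

\textbf{Channel Process:} There are $K\in\{1,2,\ldots,\infty\}$ channels. Their states are $Ber(\mu^*)$, independently across channels and time-slots, and $\mu^*\in[0,1]$ is unknown. The state of an activated channel is reported afterwards by an ACK or a NACK. The recursion in \cite{CE} places no limit on the block-length, which corresponds to $K=\infty$.

\textbf{Arrival Process:} Frame $n$ starts with $A(n)\in\{0,\ldots,A\}$ packets, which expire at its end. The bound $A\ge1$ is known. We allow any fixed arrival sequence, revealed one frame at a time, and write $\Lambda_n=A(1)+\cdots+A(n)$. The iid arrivals of \cite{CE} are covered by conditioning.

Throughout, $\kl$ is the Bernoulli relative entropy, and $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$.

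\subsection{Encoding and Decoding within a Frame}
In a time-slot with $X$ packets left, the controller selects a code $(m,x)$ with $0\le m\le K$ and $0\le x\le X$. All $x$ packets are delivered if at least $x$ of the $m$ activated channels are connected, and none otherwise. The success probability is $P_{m,x}(\mu)=\bbP(\Bin(m,\mu)\ge x)$. A channel use costs $d$, and an expired packet costs $\lambda$. If a frame with $a$ packets has $D$ deliveries and $M$ channel uses, its revenue is
\[
D-dM-\lambda(a-D)=(1+\lambda)(D-\zeta M)-\lambda a,\qquad \zeta=\frac{d}{1+\lambda}.
\]
We therefore take $D-\zeta M$ as the revenue. We assume $0<\zeta<1$; for $\zeta\ge1$ it is always optimal to stay silent.

\subsection{Regret of a Learning Policy}
Let $V_a(\mu)$ be the largest expected revenue of a frame with $a$ packets when the mean is known to be $\mu$. The regret is
\[
R_N=R_N(\mu^*)=\sum_{n=1}^N\Big(V_{A(n)}(\mu^*)-\E[D_n-\zeta M_n]\Big).
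\]
The regret in \cite{CE} equals $(1+\lambda)R_N$. As in \cite{CE}, our policy updates its estimates only between frames. Our lower bounds also apply to policies that randomize, know $N$, and learn within a frame.

\section{Properties of Optimal Rate Allocation}
This section examines how the optimal policy and its value respond to a change in the channel mean.

\subsection{Dynamic Programming with a Packet Price}
Suppose that a delivered packet is worth $p>0$, so that the objective is $\E[pD-\zeta M]$. With $s$ time-slots and $X\le A$ packets left, the recursion of \cite{CE} becomes $J_0\equiv0$ and
\begin{equation}\label{eq:dp}
J_s(X)=J_{s-1}(X)+\max_{(m,x)}\big\{P_{m,x}(\mu)\,g_s(X,x)-\zeta m\big\},\qquad
g_s(X,x)=px+J_{s-1}(X-x)-J_{s-1}(X).
\end{equation}
Let $V_a(\mu,p)=J_T(a)$, so that $V_a(\mu)=V_a(\mu,1)$. Let $\pi(\mu,p)$ be the maximizing policy, with ties broken by a fixed rule that prefers $(0,0)$. Any other pair that it selects is called an \emph{optimal code}, and $g=g_s(X,x)$ is the \emph{gain} of that code.

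\begin{proposition}[Critical point]\label{prop:basic}
\begin{enumerate}
\item $J_s(X)$ is nondecreasing in $s$ and $X$, and $0\le g_s(X,x)-g_s(X,x-1)\le p$. Hence an optimal code satisfies $1\le x\le m$, $0<g\le px$ and $gP_{m,x}(\mu)>\zeta m$. In particular, $m\le pA/\zeta$.
\item If $p\mu\le\zeta$, then $\pi(\mu,p)$ is silent. Otherwise it uses a channel in every nonempty frame.
\item If $\mu\le\mu'$ and $\mu'>0$, every policy satisfies $\E_\mu[D-(\mu/\mu')\zeta M]\le V_a(\mu')$.
\end{enumerate}
\end{proposition}
\begin{proof}
1) Monotonicity in $s$ is clear. It suffices to show $0\le J_s(X)-J_s(X-1)\le p$, which we do by induction on $s$. The lower bound holds because a code available with $X-1$ packets is available with $X$. The upper bound is immediate if $(0,0)$ is selected at $(s,X)$. If $(m,x)$ with $x\ge1$ is selected, then $J_{s-1}(X)\le p+J_{s-1}(X-1)$ and $P_{m,x}\le P_{m,x-1}$ give
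\[
J_s(X)\le p+J_{s-1}(X-1)+P_{m,x}\,g_s(X-1,x-1)-\zeta m\le p+J_s(X-1).
\]

2) By Markov's inequality, $gP_{m,x}\le pm\mu$. Conversely, if $p\mu>\zeta$, the code $(1,1)$ is strictly better than silence in the last time-slot.

3) On channels with mean $\mu'$, activate each requested channel independently with probability $\mu/\mu'$, and treat the others as disconnected. This reproduces the mean $\mu$ at a fraction $\mu/\mu'$ of the expected cost.
\end{proof}
Thus the critical point, which \cite{CE} locates in $[\frac{d}{1+\lambda},\frac{2d}{1+\lambda}]$, is always the left endpoint.

\subsection{Sensitivity of the Optimal Policy}
We parametrize the mean by
\[
\theta(u)=\cosh^{-2}u,\qquad u\ge0,
\]
so that a larger $u$ is a worse channel. Note that $(\log\theta)'=-2\tanh u=-2\sqrt{1-\theta}\in[-2,0]$. For a code with $1\le x\le m$, write $P(u)=P_{m,x}(\theta(u))$ and $\psi=-(\log P)'\ge0$. Let $f=\log\cosh$. Finally, let $\kappa=8$ if $K=\infty$, and $\kappa=2A$ otherwise.

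\begin{proposition}[Sensitivity of a code]\label{prop:sens}
\begin{enumerate}
\item An optimal code of $\pi(\theta(v),p)$ with gain $g$ satisfies $g\psi(v)\le8px$ and $\psi(v)\le\kappa$.
\item Every code with $1\le x\le m$ satisfies $\log\frac{P(v)}{P(v+\eta)}\le\psi(v)\eta+4xf(\eta)$ for all $v,\eta\ge0$.
\end{enumerate}
\end{proposition}
The proof is in the Appendix. A long code can be very sensitive to the mean, but the first part shows that an optimal code is not, at least near its design point. This yields the exchange property.

\begin{proposition}[Exchange of channel quality for price]\label{prop:exch}
For all $u,t\ge0$ and $p>0$,
\[
V_a(\theta(u),p)\le V_a(\theta(u+t),pe^{8t}).
\]
\end{proposition}
\begin{proof}
Let $J_s(X;t)$ be the value function for $(\theta(u+t),pe^{8t})$. It is continuous in $t$, because only finitely many codes matter on a bounded interval. We show by induction on $s$ that it is nondecreasing. Fix $t$. If $(0,0)$ is selected at $(s,X)$, then $J_s(X;t')\ge J_{s-1}(X;t')\ge J_s(X;t)$ for $t'\ge t$. If an optimal code $(m,x)$ is selected, then for $t'\ge t$,
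\[
J_s(X;t')\ge(1-P(u+t'))J_{s-1}(X;t)+P(u+t')\big(pe^{8t'}x+J_{s-1}(X-x;t)\big)-\zeta m .
\]
Equality holds at $t'=t$, where the right-hand side has derivative $P(u+t)\big(8pe^{8t}x-g\psi(u+t)\big)\ge0$. A continuous function whose lower right derivative is everywhere nonnegative is nondecreasing.
\end{proof}

The next result bounds the loss from starting at an optimistic point $o$, backing off by $b$, and raising the price accordingly. Define
\[
F(\eta)=\big(8\eta+4Af(\eta)\big)\exp\big(\kappa\eta+4Af(\eta)\big).
\]

\begin{proposition}[Priced back-off]\label{prop:backoff}
Let $o,b\ge0$, $v=o+b$ and $p=e^{8b}$. If $\pi(\theta(v),p)$ is applied to $a\le A$ packets on channels with mean $\theta(u)$, then
\[
V_a(\theta(u))-\E[D-\zeta M]\le8a(o-u)_++\big(p-1+pF((u-v)_+)\big)\,\E[D].
\]
\end{proposition}
\begin{proof}
Telescoping \eqref{eq:dp} along the frame, as in the simulation lemma of reinforcement learning \cite{KS}, gives
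\[
V_a(\theta(v),p)-\E[pD-\zeta M]=\E\sum g\,\big(P(v)-P(u)\big),
\]
where the sum is over the codes that are used. If $u\le v$, no term is positive. This argument applies at any price, so $V_a$ is nondecreasing in the mean. If $\eta=u-v>0$, put $z=\psi(v)\eta+4xf(\eta)$. By Proposition \ref{prop:sens} and $g\le pA$,
\[
g\big(P(v)-P(u)\big)\le P(u)\,gze^z\le pxP(u)F(\eta).
\]
Since $\E\sum xP(u)=\E D$, in both cases
\[
V_a(\theta(v),p)-\E[D-\zeta M]\le\big(p-1+pF((u-v)_+)\big)\E D.
\]
Now let $\xi=(o-u)_+$. Using $D\le a$, monotonicity, and Proposition \ref{prop:exch} twice,
\[
V_a(\theta(u))-8a\xi\le V_a(\theta(u),e^{-8\xi})\le V_a(\theta(u+\xi))\le V_a(\theta(o))\le V_a(\theta(v),p).\qedhere
\]
\end{proof}
The loss is charged to packets rather than to time-slots. This is why $T$ will not appear in the regret.

\subsection{Case Study: Long and Short Deadlines}
Learning is hardest where the slope of $V_a$ jumps. We exhibit a jump of order $a$ in two regimes. For a point $\mu_0$ and $\epsilon\in(0,1/5]$, write $\mu_\pm=(1\pm\epsilon)\mu_0$. In this subsection $\zeta\le1/2$. Since $\min\{a,k\}\ge a(1-(1-1/a)^k)$ for integers $k\ge0$, we have for all $a\ge1$, $m$ and $\mu$,
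\begin{equation}\label{eq:minbin}
\E\min\{a,\Bin(m,\mu)\}\ge a(1-e^{-m\mu/a})\ge0.63\min\{a,m\mu\}.
\end{equation}

\textbf{Case I: Long Deadline.} Take $\mu_0=\zeta$. Using the code $(1,1)$ until the queue is empty earns $(1-\zeta/\mu_+)\E\min\{a,\Bin(T,\mu_+)\}$ at $\mu_+$. Hence, for any $K$,
\begin{equation}\label{eq:long}
V_a(\mu_-)=V_a(\mu_0)=0,\qquad V_a(\mu_+)\ge\tfrac{\epsilon}{2}\min\{a,\zeta T\}.
\end{equation}

\textbf{Case II: Short Deadline.} Here the large jump occurs above the critical point, where single packets give way to long blocks.

\begin{proposition}[Coding threshold]\label{prop:short}
Let $K=\infty$, $\zeta\le1/2$ and $a\ge a_0(T)$, where $a_0(T)$ depends only on $T$. Put $a'=e^{-3(T-1)}a/640$. There is $\mu_0\in(\zeta,5\zeta/4]$ such that, for all $\epsilon\in(0,1/5]$,
\[
V_a(\mu_0)-V_a(\mu_-)\le T\epsilon,\qquad V_a(\mu_+)-V_a(\mu_0)\ge a'\epsilon/2 .
\]
\end{proposition}
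The proof is in the Appendix.

\section{Learning Algorithm: PB-Deadline}
We now turn Proposition \ref{prop:backoff} into a learning policy, bound its regret, and then prove lower bounds.

\subsection{PB-Deadline}
A long code designed for an overestimated mean fails with high probability, and it may be retransmitted many times before the deadline. PB-Deadline (for \emph{priced back-off}) therefore designs its codes for the pessimistic end of a confidence interval and expresses its optimism through the price. Once the interval is short, the back-off is dropped and the rule becomes an index policy like UCB-Deadline.

Two components are borrowed. The logarithm in the confidence radius is of the type introduced by Lai \cite{Lai} and used in MOSS \cite{AB,DP}. The test that suspends transmission is a mixture likelihood ratio in the sense of Robbins \cite{Rob}.

\begin{definition}[PB-Deadline]
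List the observed channel states in order of use as $C_1,C_2,\ldots$. We may regard this as an infinite iid sequence, of which the policy reads a prefix. Let $\hat\mu_z$ be the mean of its first $z$ terms, let $\tau_s$ be the position of its $s$th one, and define $\hat u_s$ by $\theta(\hat u_s)=s/\tau_s$. Let
\[
\cE_z=\frac1\zeta\int_0^\zeta\prod_{i=1}^z\Big(\frac t\zeta\Big)^{C_i}\Big(\frac{1-t}{1-\zeta}\Big)^{1-C_i}dt,\qquad
w(s,L)=\max\Big\{16\sqrt{\frac{\log(e+L/s)}{s}},\ \frac{64\kappa}{s}\Big\}.
\]
Let $Z_n$ and $S_n$ be the numbers of channel uses and ACKs before frame $n$. Put $L_n=A^2+\Lambda_n$, $\ell_n=\log L_n$ and $w_n=w(S_n,L_n)$. The policy is silent in empty frames. In a nonempty frame, it takes the first of Steps 1--3 that applies, and then Step 4.
\begin{enumerate}
\item \emph{Suspension.} If $\log\cE_{Z_n}\ge\ell_n+\ell_n^{3/4}$, stay silent.
\item \emph{Probing.} If $S_n<128A$ or $w_n>1/16$, make $\min\{KT,\lceil A(n)/\zeta\rceil\}$ channel uses with $x=0$.
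\item \emph{Planning.} Let $o_n=(\hat u_{S_n}-w_n)_+$ and $b_n=2w_n\I_{\{w_n>1/A\}}$. Apply $\pi(\theta(o_n+b_n),e^{8b_n})$.
\item \emph{Test packet.} If the rule chosen above is the silent one, $\log\cE_{Z_n}<\ell_n+2\ell_n^{3/4}$ and $Z_n\le\ell_n^2$, use the code $(1,1)$ once instead.
\end{enumerate}
\end{definition}
A frame requires at most one solution of \eqref{eq:dp}. Step 4 is needed only for the exact coefficient of $\log N$.

\subsection{Regret Analysis of PB-Deadline}
From now on, frames are nonempty unless stated otherwise, and $\Lambda_N\ge1$. Thus $L_n\ge2$ and $\ell_n+2\ell_n^{3/4}\le4\ell_n$. Let
\[
A_K=A\ \text{ if }K=\infty,\qquad A_K=A\log(2A)\ \text{ otherwise}.
\]
Write $\E_n$ for expectation given the history before frame $n$, and $r_n$ for the conditional regret of the rule chosen in Steps 1--3. Then
\begin{equation}\label{eq:decomp}
R_N=\E\sum_{n\le N}r_n+(\zeta-\mu^*)\,\E[\text{number of test packets}].
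\end{equation}
For $\mu^*=\theta(u^*)>0$, call a planning frame \emph{unlucky} if $\hat u_{S_n}-u^*\ge w_n$. For frames with $S_n\ge128A$, define
\[
y_n=S_nf(\hat u_{S_n}-u^*),\qquad \Gamma_n=w_ne^{y_n/8},\qquad
H_n=\min\{A(n),S_{n+1}-S_n\}+A(n)\I_{\{n\text{ unlucky}\}}.
\]
For $\sigma\in\{1,2,4,\ldots\}$, let
\[
Y_\sigma=\max_{\sigma\le s<2\sigma}sf(\hat u_s-u^*),\qquad \bar L_\sigma=\max\{L_n:n\le N,\ S_n<2\sigma\}.
\]
The analysis rests on four lemmas, which are proved in the Appendix.

\begin{lemma}\label{lem:frame}
Let $\mu^*>0$.
\begin{enumerate}
\item $\bbP(Y_\sigma>y)\le2e^{-y}$ for all $\sigma$ and $y\ge0$.
\item In a planning frame, $|o_n-u^*|\le2\Gamma_n$ and $r_n\lesssim\Gamma_n\E_nH_n$.
\item In an unlucky frame, $L_n\le S_ne^{y_n/100}$.
\end{enumerate}
\end{lemma}
Thus $\Gamma_n$ is the loss per packet, and $H_n$ counts the packets on which it is paid. The next lemma adds up the losses above a given level.

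\begin{lemma}\label{lem:sum}
Let $\mu^*>0$ and $G(\varepsilon)=\E\sum_{n\le N:\,S_n\ge128A}\Gamma_nH_n\I_{\{\Gamma_n\ge\varepsilon\}}$. Suppose that $\varepsilon\in(0,1]$ and $Q\ge1$ satisfy
\begin{equation}\label{eq:Q}
\log(e+\E\bar L_\sigma/\sigma)\le Q+|\log(\varepsilon^2\sigma)|\qquad\text{for all }\sigma\ge64A .
\end{equation}
Then $G(\varepsilon)\lesssim A_K+Q/\varepsilon$.
\end{lemma}
The remaining two lemmas treat the other steps of the policy on each side of the critical point.

\begin{lemma}\label{lem:above}
Let $\mu^*\ge\zeta$.
\begin{enumerate}
\item The expected sum of $r_n$ over suspended frames is $\lesssim1$.
\item In a probing frame, $r_n\le5\,\E_n\min\{A(n),S_{n+1}-S_n\}$.
\item $\E\bar L_\sigma\lesssim A\sigma/\mu^*$ for $\sigma\ge A$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:below}
Let $\mu^*<\zeta$ and $\Delta=1-\mu^*/\zeta$.
\begin{enumerate}
\item Probing frames and test packets contribute $\lesssim A+\min\{\ell_N^2,\ \Delta^{-1}\log(e+L_N\Delta^2)\}$ to \eqref{eq:decomp}.
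\item $\limsup_{N}R_N/\log N\le(\zeta-\mu^*)/\kl(\mu^*,\zeta)$.
\end{enumerate}
\end{lemma}

For $\mu^*>0$, define the \emph{gap} $\delta$ as the largest number in $(0,1]$ with the following property: whenever $|\log(\mu/\mu^*)|<\delta$, the policy $\pi(\mu,1)$ is optimal at $\mu^*$ for every burst size that occurs. Such a number exists even if the optimal policy changes at $\mu^*$. Indeed, $\pi(\mu,1)$ ranges over finitely many policies, their revenues are polynomials in the mean, and a policy that is suboptimal at $\mu^*$ is suboptimal nearby.

\begin{theorem}[Regret Upper Bounds for PB-Deadline]\label{thm:upper}
There is an absolute constant $C$ such that the following hold for all $T$, $K$, $\zeta$, $N$ and all arrival sequences.
\begin{enumerate}
\item For every $\mu^*\in[0,1]$,
\[
R_N\le C\big(A_K+\sqrt{\Lambda_N}\big).
\]
\item If $\mu^*<\zeta$ and $\Delta=1-\mu^*/\zeta$, then
\[
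R_N\le C\Big(A_K+\frac{\log(e+\Lambda_N\Delta^2)}{\Delta}\Big)
\qquad\text{and}\qquad
\limsup_{N\to\infty}\frac{R_N}{\log N}\le\frac{\zeta-\mu^*}{\kl(\mu^*,\zeta)}.
\]
\item If $\mu^*\ge\zeta$, then
\[
R_N\le C\Big(A+\frac1\delta\Big)\log\frac{2A}{\mu^*}.
\]
\end{enumerate}
For iid arrivals, the same bounds hold with $N\,\E[A(1)]$ in place of $\Lambda_N$.
\end{theorem}

\begin{proof}
If $\mu^*=0$, there are no planning frames, and we set $G\equiv0$. Otherwise, since $\bar L_\sigma\le L_N$, condition \eqref{eq:Q} holds with $Q=\log(e+L_N\varepsilon^2)$. Since $\log(1+z^2)\le z$ for $z\ge0$, we have
\begin{equation}\label{eq:G}
\log(e+L_N\varepsilon^2)\le A\varepsilon+\log(e+\Lambda_N\varepsilon^2),
\qquad\text{so}\qquad
G(\varepsilon)\lesssim A_K+\frac{\log(e+\Lambda_N\varepsilon^2)}{\varepsilon}.
\end{equation}
Moreover, $H_n\le2A(n)$ implies $G(0)\le2\varepsilon\Lambda_N+G(\varepsilon)$. Taking $\varepsilon=\Lambda_N^{-1/2}$ gives
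\begin{equation}\label{eq:G0}
G(0)\lesssim A_K+\sqrt{\Lambda_N}.
\end{equation}

\emph{The case $\mu^*<\zeta$.} A silent rule has $r_n=0$. If a planning rule is not silent, then Proposition \ref{prop:basic} and Lemma \ref{lem:frame} give
\[
\zeta<e^{8b_n}\theta(o_n)\le e^{16\Gamma_n}\cdot\mu^*e^{4\Gamma_n},
\]
so $\Gamma_n\ge\Delta/20$. By Lemmas \ref{lem:frame} and \ref{lem:below},
\[
R_N\lesssim A+\min\{\ell_N^2,\ \Delta^{-1}\log(e+L_N\Delta^2)\}+G(\Delta/20).
\]
Part 2 follows from \eqref{eq:G} and Lemma \ref{lem:below}. Part 1 follows from \eqref{eq:G0} and $\ell_N^2\lesssim\sqrt{L_N}\le A+\sqrt{\Lambda_N}$.

\emph{The case $\mu^*\ge\zeta$.} The last term of \eqref{eq:decomp} is not positive. By Lemma \ref{lem:above}, suspended frames contribute $\lesssim1$, and probing frames with $S_n<128A$ contribute at most $5\cdot129A$. Put $\varepsilon=\min\{\delta,1/A\}/16$. Every other probing frame has $\Gamma_n>1/16\ge\varepsilon$, and hence $r_n\le80\Gamma_n\E_nH_n$. A planning frame with $\Gamma_n<\varepsilon$ has $b_n=0$ and $|\log(\theta(o_n)/\mu^*)|\le4\Gamma_n<\delta$, so $r_n=0$. Therefore
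\[
R_N\lesssim A+G(\varepsilon).
\]
Part 1 follows from \eqref{eq:G0}. By Lemma \ref{lem:above}, condition \eqref{eq:Q} holds with some $Q\lesssim\log(2A/\mu^*)$, and Lemma \ref{lem:sum} gives Part 3.

For iid arrivals, the finite-time bounds follow by Jensen's inequality, and the proof of the limit in Lemma \ref{lem:below} applies unchanged.
\end{proof}

\begin{remark}[One-sided gap]
The bound in \cite{CE} involves only the distance to the next change of policy \emph{above} $\mu^*$. Let $\delta^+$ be defined like $\delta$, using only $\mu\ge\mu^*$. If $\log(e+L/s)$ is replaced by $\log(e+L)$ in the radius, then for $\mu^*\ge\zeta$,
\[
R_N\lesssim\Big(A+\frac1{\delta^+}\Big)\log\frac{2A}{\mu^*\delta^+}.
\]
To see this, note that the proofs of Lemmas \ref{lem:frame} and \ref{lem:above} are unchanged, and that Lemma \ref{lem:sum} holds with $\log(e+\E\bar L_\sigma)$ on the left of \eqref{eq:Q}. An unlucky frame now has $\log(e+L_n)\le y_n/100$. The unlucky frames with $\sigma\le S_n<2\sigma$ therefore contribute $\lesssim\E[(\sqrt{Y_\sigma/\sigma}+A/\sigma)e^{Y_\sigma/8+Y_\sigma/100}]$, and the sum over $\sigma\ge64A$ is $\lesssim1$. All other planning frames have $\theta(o_n)\ge\mu^*$. The argument above then applies with $\varepsilon=\min\{\delta^+,1/A\}/16$ and $Q\lesssim\log(2A/(\mu^*\delta^+))$. We do not claim Part 1 for this variant.
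\end{remark}

We turn to lower bounds. Let $A(n)=a$ for all $n$, write $V=V_a$, and let $Z$ be the number of channel uses in $N$ frames. The chain rule and the data-processing inequality give, as in \cite{GMS}, for every event $E$ determined by these frames,
\begin{equation}\label{eq:com}
\E_\mu[Z]\kl(\mu,\mu')\ge\kl\big(\bbP_\mu(E),\bbP_{\mu'}(E)\big)\ge\bbP_\mu(E)\log\frac1{\bbP_{\mu'}(E)}-\log2 .
\end{equation}
The following lemma, proved in the Appendix, adapts the two-point method of \cite{BPR,LM} to frames in which the number of observations is chosen adaptively.

\begin{lemma}\label{lem:two}
Every policy has the following properties.
\begin{enumerate}
\item Let $p\in(0,1]$, $z\ge0$ and $U=V(\mu)-V(\mu,p)$. Then
\[
R_N(\mu)\ge NU\,\bbP_\mu(Z\le z)-(1-p)\mu z-\min\{(1-p)a,V(\mu,p)\}.
\]
\item Let $\zeta\le1/2$, $\mu_0\in[\zeta,5\zeta/4]$ and $\epsilon\in(0,1/5]$. Then
\[
\max_\pm R_N(\mu_\pm)\ge\frac{\log\big(1+N\epsilon[V(\mu_+)-V(\mu_0)]\big)}{172\,\epsilon}-N[V(\mu_0)-V(\mu_-)]-\min\{\epsilon a,V(\mu_0)\}.
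\]
\end{enumerate}
\end{lemma}

Let $R_N^*$ be the infimum over all policies of $\sup_{\mu^*}R_N(\mu^*)$.

\begin{theorem}[Optimality of PB-Deadline]\label{thm:lower}
There are an absolute constant $c>0$ and a function $a_0(T)$ such that the following hold. In Parts 2--4, assume $\zeta\le1/2$.
\begin{enumerate}
\item If a policy has $R_N(\mu)=o(N^\alpha)$ for all $\alpha>0$ and $\mu>\zeta$, then $\liminf_NR_N(\mu^*)/\log N\ge(\zeta-\mu^*)/\kl(\mu^*,\zeta)$ for all $\mu^*<\zeta$.
\item For $\Delta\in(0,1/5]$, every policy has
\[
\max_\pm R_N((1\pm\Delta)\zeta)\ge\frac c\Delta\log\big(1+N\min\{a,\zeta T\}\Delta^2\big).
\]
If $T\ge a/\zeta$, then $R_N^*\ge c\sqrt{aN}$.
\item Let $K=\infty$ and $a\ge a_0(T)$. Then $R_N^*\ge ce^{-3T/2}\sqrt{aN}$ for $N\ge a$. If $T=1$, then $R_N^*\ge c(a+\sqrt{aN})$ for all $N$.
\item Let $K=\infty$ and $a\ge a_0(T)$. For all small enough $\epsilon>0$, every policy has $\sup_NR_N(\mu^*)\ge c\,\epsilon^{-1}\log a$ at some $\mu^*\in(\zeta,3\zeta/2]$ whose gap is at least $\epsilon/2$.
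\end{enumerate}
In particular, for $K=\infty$, $\zeta\le1/2$ and all $a,N\ge1$,
\begin{equation}\label{eq:minimax}
c\,(a+\sqrt{aN})\le\sup_{T\ge1}R_N^*\le C\,(a+\sqrt{aN}).
\end{equation}
\end{theorem}

\begin{proof}
1) This is the argument of \cite{LR}. Every delivered packet needs an ACK, so $R_N(\mu^*)\ge(\zeta-\mu^*)\E_{\mu^*}Z$. Consider a subsequence attaining the lower limit, which we may assume is finite. Along it, $E=\{Z\le\log^2N\}$ has $\bbP_{\mu^*}(E)\to1$. For $\mu'\in(\zeta,1)$, apply the first part of Lemma \ref{lem:two} with $p=\zeta/\mu'$, so that $V(\mu',p)=0$ and $U>0$. It gives $\bbP_{\mu'}(E)\le N^{-1+o(1)}$. Now use \eqref{eq:com} and let $\mu'\downarrow\zeta$.

2) Combine \eqref{eq:long} with Lemma \ref{lem:two}. For the second claim, take $\Delta=1/(5\sqrt{aN})$.

3) By Proposition \ref{prop:short} and Lemma \ref{lem:two},
\begin{equation}\label{eq:shortlb}
\max_\pm R_N(\mu_\pm)\ge\frac{\log(1+Na'\epsilon^2/2)}{172\,\epsilon}-\epsilon(NT+a).
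\end{equation}
For $N\ge a$, take $\epsilon=(Na')^{-1/2}$. The right-hand side is at least $\sqrt{Na'}\,(\log(3/2)/172-2T/a')$, which proves the first claim when $a_0(T)$ is large.

For $T=1$, it remains to show $R_N^*\ge a/16$. The expected block-length $\bar m$ in the first frame does not depend on the mean. The regret of this frame is $\zeta\bar m$ at mean $0$, and at least $V(2\zeta)-\zeta\bar m$ at mean $2\zeta$. For large $a$, Chebyshev's inequality shows that the code $(\lfloor3a/(4\zeta)\rfloor,a)$ succeeds at mean $2\zeta$ with probability at least $7/8$. Hence $V(2\zeta)\ge a/8$. Later frames have nonnegative regret, so the claim follows.

4) Take $\epsilon\le a^{-1/2}$ and $N=\lceil1/(T\epsilon^2)\rceil$ in \eqref{eq:shortlb}. Then $\epsilon(NT+a)\le3/\epsilon$, and the bound is at least $\epsilon^{-1}\big(\log(a'/(2T))/172-3\big)\ge c\,\epsilon^{-1}\log a$ for large $a_0(T)$. The revenues of the candidate policies are finitely many polynomials, so the set of optimal ones is constant on a small open interval on each side of $\mu_0>\zeta$. For small $\epsilon$, both $\mu_\pm$ therefore exceed $\zeta$ and have gap at least $\epsilon/2$.

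The lower bound in \eqref{eq:minimax} follows from Part 3 if $a\ge a_0(1)$, and from Part 2 otherwise. The upper bound is Theorem \ref{thm:upper}.
\end{proof}

\section{Conclusion}
We showed that the cost of learning an erasure channel under a deadline is bounded in terms of the traffic alone. The key step was to exchange channel quality for packet price, which lets the transmitter explore with conservative codes. The resulting policy is minimax optimal in the sense of \eqref{eq:minimax}, has the optimal coefficient of $\log N$ below the critical point, and has bounded regret everywhere else.

Some questions remain. Our lower bounds do not match $\sqrt{aN}$ when $T$ grows with $a$ but stays well below $a/\zeta$. We do not know whether the extra logarithm in $A_K$ is needed for finite $K$. The constants were chosen to simplify the proofs and are large, and we have not evaluated the policy numerically. Finally, the extension to several classes of channels, proposed in \cite{CE}, would require an exchange property for each class.

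\appendix

\subsection{Proof of Proposition \ref{prop:sens}}
1) Let $\mu=\theta(v)$, $q=1-\mu$ and $B\sim\Bin(m,\mu)$. Put
\[
h=\frac{\bbP(B=x)}{\bbP(B\ge x)}\le1,\qquad h'=\frac{\bbP(B=x-1)}{\bbP(B\ge x)},\qquad \nu=(m-x+1)\mu .
\]
Since $\frac{d}{d\mu}P_{m,x}(\mu)=x\bbP(B=x)/\mu$, we have $\psi(v)=2xh\sqrt q$. We may assume $q>0$, and then $h=h'\nu/(xq)$.

\begin{claim}\label{cl:haz}
If $0\le\gamma\le x$ and $\gamma h'\le2$, then $\gamma h\sqrt q\le4$.
\end{claim}
\begin{proof}
If $\nu\le2xq$, then $\gamma h\le2\gamma h'\le4$. Otherwise,
\[
\E B-x=\nu-\mu-xq\ge\nu/2-1,\qquad \mathrm{Var}\,B=(m-x)\mu q+xq\mu\le\nu q+\nu\mu=\nu .
\]
If $\nu\ge8$, Cantelli's inequality gives $h\le\bbP(B\le x)/\bbP(B>x)\le\nu/(3\nu/8)^2$, so $h\nu\le8$. The last inequality is trivial if $\nu<8$. Hence $(\gamma h)^2q=(\gamma h')(\gamma/x)(h\nu)\le16$.
\end{proof}

Let $\gamma=g/p\le x$. The code $(m,x-1)$ has gain at least $g-p$ and is no better than $(m,x)$. Thus $gP_{m,x}\ge(g-p)P_{m,x-1}$, which is $(\gamma-1)h'\le1$. If $\gamma\ge2$, then $\gamma h'\le2$ and Claim \ref{cl:haz} applies. If $\gamma<2$, its conclusion is trivial. In both cases $g\psi(v)=2px\,\gamma h\sqrt q\le8px$.

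For finite $K$, we have $\psi(v)\le2x\le\kappa$. For $K=\infty$, the code $(m+1,x)$ is no better than $(m,x)$, so
\[
g\mu\bbP(B=x-1)\le\zeta<gP_{m,x}/m,
\]
which gives $m\mu h'\le1$. If $\mu\ge1/2$, then $xh'\le2$, and Claim \ref{cl:haz} with $\gamma=x$ gives $\psi(v)\le8$. If $\mu<1/2$, then $xh=h'\nu/q\le m\mu h'/q\le2$, so $\psi(v)\le4$.

2) Decoding succeeds exactly when at most $m-x$ erasures precede the $x$th connected channel. Hence
\[
P(u)=\cosh^{-2x}u\sum_{j=0}^{m-x}\binom{x+j-1}{j}\tanh^{2j}u .
\]
Let $\bar\jmath(u)$ be the mean of $j$ under weights proportional to these summands. It is nondecreasing, because its derivative with respect to $\log\tanh^2u$ is a variance. Differentiation gives $\psi(u)=4(x\sinh^2u-\bar\jmath(u))/\sinh2u$. For $0<v\le u$, it follows that
\[
\psi(u)\le\psi(v)\frac{\sinh2v}{\sinh2u}+\frac{4x(\sinh^2u-\sinh^2v)}{\sinh2u}\le\psi(v)+4x\tanh(u-v).
\]
Here we used $\sinh^2u-\sinh^2v=\sinh(u+v)\sinh(u-v)$ and $\sinh2u\ge\sinh(u+v)\cosh(u-v)$. The inequality extends to $v=0$ by continuity. Integrating over $u\in[v,v+\eta]$ completes the proof. \qed

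\subsection{Proof of Proposition \ref{prop:short}}
Let $\varphi(\mu)=\max_{m\ge0}\{1-(1-\mu)^m-\zeta m\}\le1$ be the best revenue of one time-slot with $x\le1$. For $a\ge T$, we have $V_a\ge T\varphi$, and both sides vanish on $[0,\zeta]$. Put $\rho=\sqrt{(\log a)/a}$ and $\mu_1=(1+4\rho)\zeta$. For large $a$, we have $\mu_1\le5\zeta/4$, and $m=\lfloor(1-\rho)a/\zeta\rfloor$ satisfies $(1+2\rho)a\le m\mu_1\le2a$. By the Chernoff bound, the code $(m,a)$ fails at $\mu_1$ with probability at most $e^{-\rho^2a}=1/a$. So $V_a(\mu_1)\ge\rho a-1>T$. Define
\[
\mu_0=\inf\{\mu:V_a(\mu)>T\varphi(\mu)\}\in[\zeta,\mu_1].
\]
By continuity, $V_a=T\varphi$ on $[0,\mu_0]$. Concavity gives $P_{m,1}(\mu_-)\ge(1-\epsilon)P_{m,1}(\mu_0)$, and therefore $V_a(\mu_0)-V_a(\mu_-)\le T\epsilon$.

\emph{A code with $x\ge2$ is used at $\mu_0$.} There is a sequence of means decreasing to $\mu_0$ along which $V_a>T\varphi$ and $\pi(\mu,1)$ is one fixed policy $\pi$. This policy is also optimal at $\mu_0$. Since it earns more than $T\varphi$ along the sequence, it uses a code $(m,x)$ with $x\ge2$ at some state $(s,X)$ that it reaches, with positive probability, through codes with $x\le1$. Then $X\ge a-(T-s)\ge s$, so at $\mu_0$ the continuation of $\pi$ from $(s,X)$ earns $J_s(X)\ge s\varphi(\mu_0)$. By Proposition \ref{prop:basic} and continuity, $xP_{m,x}(\mu_0)\ge\zeta m$.

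\emph{This code is long.} Let $y=m\mu_0$, $B\sim\Bin(m,\mu_0)$ and $\omega=y-xP_{m,x}(\mu_0)$. Then
\[
\max\big\{y-x,\ \E[B\I_{\{B<x\}}]\big\}\le\omega\le(1-\zeta/\mu_0)y\le4\rho y .
\]
As $\mu_0\le5/8$, we have $1-\mu_0\ge e^{-2\mu_0}$, so $\omega\ge\bbP(B=1)\ge ye^{-2y}$. This shows that $\mu_0>\zeta$ and $y\ge\frac12\log(1/(4\rho))$. In particular, $y$ exceeds any given constant when $a$ is large.

Let $t=\frac14\sqrt{y\log y}$. If $x\le y-t$, then $\omega\ge t$. Otherwise, we use $y/4\le\mathrm{Var}\,B\le y$. By the Berry--Esseen theorem, the standardized distribution function of $B$ is within $2/\sqrt y$ of the standard normal distribution function $\Phi$. With Chebyshev's inequality, this gives
\[
\omega\ge\frac y2\,\bbP\Big(\frac y2\le B\le y-t\Big)\ge\frac y2\Big(\Phi\big(-\tfrac12\sqrt{\log y}\big)-\frac2{\sqrt y}-\frac4y\Big)=y^{7/8-o(1)}\ge t .
\]
In both cases $t\le4\rho y$, that is, $(\log y)/y\le256(\log a)/a$. For large $a$, this forces $y\ge a/512$, and hence $\zeta m\ge a/640$.

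\emph{The slope to the right of $\mu_0$.} Let $m_0\le1/\zeta$ attain $\varphi(\mu_0)$. Use the code $(m_0,1)$ in the first $T-s$ time-slots. If all these transmissions fail, keep $X$ packets and follow $\pi$ from $(s,X)$. Otherwise, continue with $(m_0,1)$. At $\mu_0$, this policy earns at least $T\varphi(\mu_0)=V_a(\mu_0)$. It uses the long code with probability $(1-\mu_0)^{m_0(T-s)}\ge e^{-3(T-1)}$, so $\zeta\E M\ge a'$. The third part of Proposition \ref{prop:basic} gives $V_a(\mu_+)\ge V_a(\mu_0)+a'\epsilon/(1+\epsilon)$. \qed

\subsection{Proof of Lemma \ref{lem:frame}}
1) If $u^*=0$, then $\hat u_s=0$. Assume $u^*>0$. The increments of $\tau_s$ are iid geometric with parameter $\theta(u^*)$. The Bhattacharyya coefficient of the geometric laws indexed by $u$ and $u^*$ is
\[
\frac{(\cosh u\cosh u^*)^{-1}}{1-\tanh u\tanh u^*}=\frac1{\cosh(u-u^*)} .
\]
By Jensen's inequality, their relative entropy in either direction is at least $2f(u-u^*)$.

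Let $t>0$ and $u=u^*\pm t>0$. The likelihood ratio of $u$ to $u^*$ after $s$ increments is a martingale with mean one. Its logarithm divided by $s$ is affine in $\tau_s/s=\cosh^2\hat u_s$. It equals the relative entropy when $\hat u_s=u$, and increases as $\hat u_s$ moves further from $u^*$. Ville's maximal inequality therefore gives
\[
\bbP(\exists s\ge\sigma:|\hat u_s-u^*|>t)\le2e^{-2\sigma f(t)} .
\]
If $u^*-t\le0$, the lower deviation is impossible, so the bound still holds. Choose $t$ with $f(t)=y/(2\sigma)$.

2) and 3) Fix a planning frame, drop the index $n$, and let $\xi=|\hat u_S-u^*|$. We have
\[
w\le1/16,\qquad S\ge128A,\qquad Sw^2\ge256\log(e+L/S)\ge256,\qquad Sw\ge64\kappa .
\]
Convexity gives $f(\xi)\ge(\xi-w)\tanh w$, and $\tanh w\ge w/2$. Thus
\begin{equation}\label{eq:excess}
(\xi-w)_+\le\frac{2y}{Sw}\le\min\Big\{\frac{wy}{128},\frac{y}{32\kappa}\Big\},
\qquad |o-u^*|\le w+\xi\le w\Big(2+\frac y{128}\Big)\le2\Gamma .
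\end{equation}
Since $f(w)\ge0.4w^2$, we also have
\begin{equation}\label{eq:unlucky}
\xi\ge w\quad\Longrightarrow\quad y\ge100\log(e+L/S)\quad\Longrightarrow\quad L\le Se^{y/100},
\end{equation}
which proves the third part.

We now bound the terms in Proposition \ref{prop:backoff}. We have $p\le e$ and $p-1\le32w$. The term $(o-u^*)_+$ is at most $2\Gamma$, and it vanishes unless the frame is unlucky. Also $D\le\min\{A(n),S_{n+1}-S_n\}$. It remains to show that $F(\eta)\lesssim\Gamma$ for $\eta=(u^*-o-b)_+$. We may assume $\eta>0$.

If $b=2w$, then $\eta\le\xi-w$, so \eqref{eq:unlucky} applies and $A\le\sqrt L\le\sqrt S\,e^{y/200}$. Hence
\[
4Af(\eta)\le\frac{4Ay}{S}\le\min\Big\{\frac y{32},\ \frac{wy}{4}e^{y/200}\Big\}.
\]
Together with \eqref{eq:excess}, this gives $F(\eta)\le wy\,e^{y/200+y/16}\lesssim\Gamma$.

If $b=0$, then $A\le1/w$ and $\eta/w\le2+y/128$. Using $\kappa\le8A$ and $f(\eta)\le\min\{\eta,\eta^2/2\}$,
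\[
F(\eta)\le\eta(8+2A\eta)e^{12A\eta}\le8\eta e^{13\eta/w}\le8we^{14\eta/w}\lesssim\Gamma .
\]
This completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:sum}}
Group the frames according to the value $\sigma\ge64A$ for which $\sigma\le S_n<2\sigma$. Within a group, $\Gamma_n\le w(\sigma,\bar L_\sigma)e^{Y_\sigma/8}$. The first terms of $H_n$ add up to at most $\sigma+A$. The second terms add up to at most the value of $L_n$ in the last unlucky frame of the group. By Lemma \ref{lem:frame}, the group therefore has $\sum H_n\le4\sigma e^{Y_\sigma/100}$.

For $k\in\{1,3\}$, we have $\Gamma\I_{\{\Gamma\ge\varepsilon\}}\le\varepsilon^{1-k}\Gamma^k$. By the Cauchy--Schwarz inequality, the group contributes at most
\[
4\sigma\varepsilon^{1-k}\big(\E\,w(\sigma,\bar L_\sigma)^{2k}\big)^{1/2}\big(\E\,e^{0.77Y_\sigma}\big)^{1/2}\lesssim\sigma\varepsilon^{1-k}w(\sigma,\E\bar L_\sigma)^k .
\]
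The last step uses Lemma \ref{lem:frame} and Jensen's inequality for the concave function $t\mapsto\log^k(e^2+t)$. Thus
\[
G(\varepsilon)\lesssim\sum_{\sigma\ge64A}\sigma\min\{w,\ w^3/\varepsilon^2\},\qquad w=w(\sigma,\E\bar L_\sigma).
\]
We treat the two terms in the definition of $w$ separately.

For the first term, write $\sigma=tQ/\varepsilon^2$. The right-hand side of \eqref{eq:Q} is at most $2Q(1+|\log t|)$, so the summand is
\[
\lesssim\frac Q\varepsilon\min\{t^{1/2},t^{-1/2}\}(1+|\log t|)^{3/2}.
\]
As $t$ ranges over a geometric progression with ratio $2$, the sum is $\lesssim Q/\varepsilon$.

For the second term, the summand is $\lesssim\kappa\min\{1,(\kappa/(\varepsilon\sigma))^2\}$. Since $\sigma\ge\kappa$ and $\kappa\le 8A$, the sum is
\[
\lesssim\kappa\log\frac2\varepsilon\le\kappa\log(2A)+\frac{\kappa}{A\varepsilon}\lesssim A_K+\frac1\varepsilon .
\]
This completes the proof. \qed

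\subsection{Proof of Lemma \ref{lem:above}}
1) For $t\le\zeta\le\mu^*$, each factor in the definition of $\cE_z$ has mean at most one. So $\cE_z$ is a nonnegative supermartingale with $\cE_0=1$. Let $W$ be the largest $L_n$ over suspended frames $n\le N$, or $0$ if there is none. Ville's inequality gives $\bbP(W\ge L)\le L^{-1}\exp(-\log^{3/4}L)$ for integers $L\ge1$, and hence $\E W\lesssim1$. A suspended frame has $r_n\le A(n)$, so these frames contribute at most $W$.

2) Let $a=A(n)$ and $M=\min\{KT,\lceil a/\zeta\rceil\}$. Then $V_a(\mu^*)\le\min\{a,\mu^*KT\}\le\min\{a,\mu^*M\}$ and $\zeta M\le\min\{2a,\mu^*M\}$. Thus $r_n\le3\min\{a,\mu^*M\}$, and \eqref{eq:minbin} applies.

3) We first show that a planning frame with a silent rule is unlucky. In such a frame,
\[
\theta(o_n)\le e^{8b_n}\theta(o_n+b_n)\le\zeta\le\mu^*,
\]
so $o_n\ge u^*$. Since $\zeta<1$, we also have $o_n>0$, and thus $o_n=\hat u_{S_n}-w_n$.

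Now let $S_n<2\sigma$, and let $k\le n$ be the last frame in which no channel is used. If there is none, read $L_k$ as $A^2$. Each frame after $k$ and before $n$ uses a channel, so $L_n\le L_k+A(Z_n+1)\le L_k+A\tau_{2\sigma}$. Frame $k$ is suspended or unlucky. By Lemma \ref{lem:frame},
\[
\bar L_\sigma\le A^2+W+\sum_{\sigma'\le\sigma}2\sigma'e^{Y_{\sigma'}/100}+A\tau_{2\sigma},
\]
where $\sigma'$ runs over powers of two. Take expectations and use $\E\tau_{2\sigma}=2\sigma/\mu^*$. \qed

\subsection{Proof of Lemma \ref{lem:below}}
For $t<\zeta$, the integrand of $\cE_z$ is decreasing in $\hat\mu_z$, and equals $e^{z\kl(t,\zeta)}$ when $\hat\mu_z=t$. Therefore, if $\hat\mu_z\le t_1<t_2\le\zeta$,
\begin{equation}\label{eq:mix}
\frac{t_2-t_1}{\zeta}\,e^{z\kl(t_2,\zeta)}\le\cE_z\le e^{z\kl(\hat\mu_z,\zeta)} ,
\end{equation}
where the upper bound is the maximum of the integrand. We also use $\kl(t,t')\ge(t-t')^2/(2\max\{t,t'\})$.

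1) In a probing frame, $S_n\le2^{16}(A+\ell_n)$, since otherwise $S_n\ge128A$ and $w_n\le1/16$. Also $\log\cE_{Z_n}\le4\ell_n$. By \eqref{eq:mix} with $t_1=\zeta/4$ and $t_2=\zeta/2$, either $\zeta Z_n\le4S_n$ or $\zeta Z_n\le8(4\ell_n+\log4)$. Applying this to the last probing frame shows that all probing frames together cost $\lesssim A+\ell_N$. This is within the claimed bound, because $\ell_N\lesssim\ell_N^2$ and $\ell_N\le\log(e+L_N\Delta^2)+2/\Delta$.

Each test packet contributes $\zeta\Delta$. Test packets are sent at distinct values $z$ of $Z_n$, all with $z\le\ell_N^2$ and $\log\cE_z\le4\ell_N$. Take $t_1=\zeta(1-2\Delta/3)$ and $t_2=\zeta(1-\Delta/3)$. By \eqref{eq:mix} and the Chernoff bound, $\cE_z\ge\frac\Delta3e^{z\zeta\Delta^2/18}$ except with probability $e^{-z\zeta\Delta^2/18}$. Summing over $z$, the test packets contribute
\[
\lesssim\min\{\Delta\ell_N^2,\ \Delta^{-1}\log(L_N/\Delta)\}.
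\]
If $L_N\le\Delta^{-4}$, the first term is $\lesssim1$. Otherwise $\log(L_N/\Delta)\le\frac52\log(L_N\Delta^2)$. This proves the first part.

2) In this part, implied constants may depend on all parameters and on the sample path. Fix $\mu^*<t_1<t_2<\zeta$. Let $\nu$ be the last $z$ with $\hat\mu_z>t_1$, or $0$ if there is none. It is integrable by the Chernoff bound. A frame $k$ uses at most $3TA/\zeta$ channels, and none unless $\log\cE_{Z_k}<\ell_k+2\ell_k^{3/4}$. By \eqref{eq:mix},
\begin{equation}\label{eq:Z}
Z_{n+1}\le\nu+\frac{3TA}{\zeta}+\frac{\ell_n+2\ell_n^{3/4}+\log(\zeta/(t_2-t_1))}{\kl(t_2,\zeta)} .
\end{equation}
Since $L_N\le A^2+AN$, the ratios $Z_{N+1}/\log N$, $N\ge2$, are dominated by an integrable variable. Letting $t_2\downarrow\mu^*$ gives $\limsup\E Z_{N+1}/\log N\le1/\kl(\mu^*,\zeta)$.

Let $Z'_N\le Z_{N+1}$ count the channel uses other than test packets. Then
\[
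R_N\le(\zeta-\mu^*)\E Z_{N+1}+\mu^*\E Z'_N .
\]
By dominated convergence, it suffices to show for $\mu^*>0$ that almost surely all but finitely many frames are suspended. We may assume $L_n\to\infty$. Almost surely $\hat\mu_z=\mu^*+O(z^{-1/3})$. Applying \eqref{eq:mix} to the interval $[\hat\mu_z,\hat\mu_z+1/z]$ gives
\[
\log\cE_z=z\kl(\mu^*,\zeta)+O(z^{2/3}).
\]
By \eqref{eq:Z}, only $Z_n=O(\ell_n)$ channels are used before frame $n$. For large $n$, there is thus a frame $k<n$ that uses no channel and has $L_k\ge L_n-A(Z_n+1)\ge L_n/2$. It satisfies $Z_k\le\ell_k^2$. No test packet was sent in it, so $\log\cE_{Z_k}\ge\ell_k+2\ell_k^{3/4}$. Consequently,
\[
\log\cE_{Z_n}\ge\log\cE_{Z_k}-O(Z_n^{2/3})\ge\ell_n+2\ell_n^{3/4}-O(\ell_n^{2/3})\ge\ell_n+\ell_n^{3/4}
\]
for large $n$, as required. \qed

\subsection{Proof of Lemma \ref{lem:two}}
We may assume that the regrets involved are finite, so that $Z$ is integrable.

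1) Number the time-slots $1,\ldots,NT$. Let $m_i$ and $D^i$ be the channel uses and deliveries in time-slot $i$. Let $\mathcal J^p_i$ be the optimal value at $(\mu,p)$ from the beginning of time-slot $i$ to the end of frame $N$, with $\mathcal J^p_{NT+1}=0$. By \eqref{eq:dp},
\[
\mathcal M^p_i=\sum_{j<i}(pD^j-\zeta m_j)+\mathcal J^p_i
\]
is a supermartingale for every price. Here the filtration at $i$ includes the code chosen for time-slot $i$, but not its outcome. Let $\tau$ be the first $i$ with $m_1+\cdots+m_i>z$, or $NT+1$ if there is none. By optional stopping, $R_N(\mu)\ge\mathcal M^1_1-\E\mathcal M^1_\tau$ and $\E\mathcal M^p_\tau\le\mathcal M^p_1$. Hence
\[
R_N(\mu)\ge NU-(1-p)\,\E\sum_{j<\tau}D^j-\E[\mathcal J^1_\tau-\mathcal J^p_\tau].
\]
The expected sum is at most $\mu\,\E\sum_{j<\tau}m_j\le\mu z$. The difference $\mathcal J^1_\tau-\mathcal J^p_\tau$ vanishes on $\{Z\le z\}$. Otherwise it is at most
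\[
(N-1)U+\min\{(1-p)a,V(\mu)\}\le NU+\min\{(1-p)a,V(\mu,p)\}.
\]
This proves the first part.

2) Let
\[
\Xi=\max_\pm R_N(\mu_\pm)+N[V(\mu_0)-V(\mu_-)]+\min\{\epsilon a,V(\mu_0)\}.
\]
Apply the third part of Proposition \ref{prop:basic} in each frame, with $\mu=\mu_-$ and $\mu'=\mu_0$. It gives
\[
R_N(\mu_-)\ge\epsilon\zeta\,\E_{\mu_-}Z-N[V(\mu_0)-V(\mu_-)],
\]
so $\epsilon\zeta\,\E_{\mu_-}Z\le\Xi$. Put $z=2\E_{\mu_-}Z$, so that $\bbP_{\mu_-}(Z\le z)\ge1/2$. Since $\mu_+\le3\zeta/2\le3/4$,
\[
\kl(\mu_-,\mu_+)\le\frac{(2\epsilon\mu_0)^2}{\mu_+(1-\mu_+)}\le20\epsilon^2\zeta .
\]
By \eqref{eq:com}, $\bbP_{\mu_+}(Z\le z)\ge\frac14e^{-40\epsilon\Xi}$.

Write $\mu_0=\theta(u_0)$ and $\mu_+=\theta(u_+)$. As $|(\log\theta)'|\ge1$ wherever $\theta\le3/4$, we have $u_0-u_+\le\epsilon$. Take $p=e^{-8(u_0-u_+)}\ge1-8\epsilon$. By Proposition \ref{prop:exch}, $V(\mu_+,p)\le V(\mu_0)$, so $U=V(\mu_+)-V(\mu_+,p)\ge V(\mu_+)-V(\mu_0)$. In the first part, applied at $\mu_+$, the two subtracted terms are at most $24\Xi$ and $8\Xi$. Therefore $33\Xi\ge\frac14NUe^{-40\epsilon\Xi}$, and
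\[
1+N\epsilon U\le1+132\,\epsilon\Xi\,e^{40\epsilon\Xi}\le e^{172\,\epsilon\Xi}.
\]
Taking logarithms completes the proof. \qed

\end{document}
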